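\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{A Sparse Representer Theorem for Separable Regularizers:\\
Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which separable regularizers guarantee that a learning problem with $m$ linear measurements has a solution with at most $m$ nonzero coefficients. This sparse representer property is known for the $\ell_1$ norm and for penalties that are concave on each side of the origin. We show that a lower semi-continuous penalty has the property if and only if, for some $p\in(0,1]$, it is a nonnegative mixture of the functions $x\mapsto |x|^p+|y|^p-|x-y|^p$ and their normalized limits. The case $p=1$ gives the concave penalties. Every $p<1$ gives a further class, with members that are not concave and members that are not even monotone in $|x|$. For all other penalties the bound $m$ fails by a constant factor, already for least squares. Consequences are derived for feature selection, two layer networks and low rank matrix learning.
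\end{abstract}

\noindent\textbf{Keywords:} Representer Theorems, Sparsity, Nonconvex Regularization, Minimum Principle

\section{Introduction}

Representer theorems bound the complexity of a learned model by the amount of data, however large the hypothesis space is. The classical ones place a minimizer in a subspace determined by the data, and the regularizers that allow this are well understood. \citet{SHS01} gave a sufficient condition, and \citet{AMP09} and \citet{DS12} gave necessary and sufficient ones. The characterization was carried over to subspace valued maps by \citet{AD14} and to Banach spaces by \citet{Sch18}.

Sparse methods rest on a second kind of theorem. It states that a problem with $m$ linear measurements has a solution with at most $m$ nonzero coefficients, without saying which ones. For $\ell_1$ and total variation penalties, such bounds appear in spline theory \citep{FJ75}, in learning with infinitely many features \citep{RSSZ07} and in inverse problems \citep{UFG16}. \citet{BCD19} and \citet{BC20} treat general convex regularizers, with extreme points of level sets in place of coordinate vectors. The bound also holds for $\sum_i\rho(x_i)$ whenever $\rho$ is nonnegative, vanishes at zero and is concave on each side of zero \citep[see][]{RK99,WRN11}. This covers the $\ell_q$ penalties with $q\le1$ and the penalties of \citet{FL01} and \citet{Zha10}. In each case the proof moves the solution to an extreme point of a suitable convex set.

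These are sufficient conditions. To our knowledge, the question of which regularizers admit a sparse representer theorem has remained open, even for separable regularizers. Existing results in this direction keep the penalty fixed. \citet{SZH13} and \citet{WSZ26} characterize the kernels for which $\ell_1$ or $\ell_q$ regularization has a solution centered at the sample points. \citet{DBC26} study when all solutions of a total variation problem are sparse.

One might expect concavity to be necessary. It is not. We prove that a penalty $\rho$ admits a sparse representer theorem exactly when it is concave on both half-lines or has the form
\begin{equation}\label{eq:intro}
\rho(x)=a\,\mathbf 1_{\{x\ne0\}}+b\,|x|^p+\int_{\R\setminus\{0\}}\big(|x|^p+|y|^p-|x-y|^p\big)\,\sigma(dy)
\end{equation}
with $0<p<1$, $a,b\ge0$ and a positive measure $\sigma$ that integrates $\min\{|y|^p,1\}$. Penalties of this form can have strict local minimizers with more than $m$ nonzero coefficients. Their sparsity is therefore a global effect, which no argument by small perturbations can detect.

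The proof uses several known ideas. We turn the representer property into an inequality for the regularizer by choosing a special measurement operator and letting the relative weight of the regularizer tend to zero. This device is used by \citet{DS12} and, for general linear operators, by \citet{DJ18}. The resulting inequality resembles Frostman's maximum principle \citep[see][]{Lan72}, imposed on all dilations of $\rho$ at once. That maximum principles lead to jump operators is the theme of \citet{Cou65}. We select a scale invariant jump operator by a fixed point argument in the manner of \citet{KR48}. The integrand in \eqref{eq:intro} is a multiple of the Green function of the symmetric $(1+p)$-stable process killed at zero \citep[see][]{Por67}, so \eqref{eq:intro} is a Riesz decomposition. The facts that the main theorem needs from potential theory are all proved below.

The paper makes three contributions: (i) an explicit necessary and sufficient condition for the sparse representer theorem, which allows a different penalty on each coordinate, (ii) a continuum of maximal classes of admissible penalties, of which the concave penalties form one, (iii) width bounds for networks and rank bounds for matrices under these penalties.

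Section~\ref{sec:prelim} collects the preliminaries. Section~\ref{sec:minp} introduces the minimum principle, Section~\ref{sec:cones} the classes of penalties, Section~\ref{sec:frac} fractionally superharmonic functions and Section~\ref{sec:smooth} a smoothing operation. The theorem is proved in Section~\ref{sec:main} and applied in Section~\ref{sec:apps}. Two technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Closures of sets of real functions are taken in the topology of pointwise convergence. Finite measures on compact spaces carry the weak topology. The letter $C$ denotes finite constants.

\subsection{Penalties and the Minimum Principle}\label{sec:minp}

\begin{definition}[Penalty]
A \textbf{penalty} is a lower semi-continuous function $\rho:\R\to[0,\infty)$ with $\rho(0)=0$.
\end{definition}

A penalty need not be even, monotone or continuous. The next notion describes a separable regularizer along a line in coefficient space.

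\begin{definition}[Minimum principle]
Let $\cP$ be a nonempty family of real functions on $\R$. A \textbf{potential} of $\cP$ is a function
\[
F(t)=\sum_{i=1}^d\rho_i\big(v_i(t-s_i)\big),\qquad d\ge1,\quad \rho_i\in\cP,\quad v_i\ne0,\quad s_i\in\R .
\]
Repetitions are allowed, and the $s_i$ are called its \textbf{nodes}. The family satisfies the \textbf{minimum principle} if $F(t)\ge\min_jF(s_j)$ for every potential $F$ and every $t\in\R$. A single function is regarded as a family with one member.
\end{definition}

\begin{lemma}[Stability of the minimum principle]\label{lem:closure}
Let $\widehat\cP$ be the closed convex cone generated by the functions $\rho(\lambda\,\cdot)$ with $\rho\in\cP$ and $\lambda\ne0$. If $\cP$ satisfies the minimum principle, then so does $\widehat\cP$.
\end{lemma}
\begin{proof}
Fix $t$ and the $s_i,v_i$. The inequality $F(t)\ge\min_jF(s_j)$ involves finitely many values of each $\rho_i$, so it passes to pointwise limits. We may therefore assume that each $\rho_i$ is a nonempty sum of dilations of members of $\cP$ with positive rational coefficients. A positive integer multiple of $F$ is then a potential of $\cP$ with the same set of nodes.
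\end{proof}

\subsection{Cones of Penalties}\label{sec:cones}

For $0<p\le1$, $x\in\R$ and $y\ne0$ let
\[
G_p(x,y)=|x|^p+|y|^p-|x-y|^p,\qquad K_p(x,y)=\frac{G_p(x,y)}{\min\{|y|^p,1\}} .
\]
Let $Y=[-\infty,0^-]\sqcup[0^+,+\infty]$ be the compact space obtained by adding endpoints to the two open half-lines. For each $x$, the function $K_p(x,\cdot)$ extends continuously to $Y$, with
\[
\begin{array}{lll}
K_p(x,0^\pm)=\mathbf 1_{\{x\neq0\}}, & K_p(x,\pm\infty)=|x|^p & \text{for } p<1,\\[3pt]
K_1(x,0^\pm)=2\cdot\mathbf 1_{\{\pm x>0\}},\quad & K_1(x,\pm\infty)=2\max\{\pm x,0\}.\quad &
\end{array}
\]
The second line holds because $G_1(x,y)$ equals $2\min\{|x|,|y|\}$ if $xy>0$ and $0$ otherwise. Since $|x-y|^p$ is a metric, $0\le G_p(x,y)\le2\min\{|x|^p,|y|^p\}$. Hence
\begin{equation}\label{eq:Kbound}
0\le K_p(x,y)\le 2\max\{1,|x|^p\}\qquad\text{for all }x\in\R,\ y\in Y .
\end{equation}

\begin{definition}[The cone $\cC_p$]
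The cone $\cC_p$ consists of the functions
\[
\rho(x)=\int_YK_p(x,y)\,\mu(dy),
\]
where $\mu$ is a finite positive measure on $Y$.
\end{definition}

For $p<1$ these are the functions in \eqref{eq:intro}.

\begin{lemma}[Properties of $\cC_p$]\label{lem:cone}
\leavevmode
\begin{enumerate}
\item Every member of $\cC_p$ is a penalty and is continuous on $\R\setminus\{0\}$.
\item $\cC_p$ is the closed convex cone generated by the functions $G_p(\cdot,y)$, $y\ne0$. A sequence in $\cC_p$ that is bounded at $1$ and $-1$ has a subsequence converging pointwise to a member of $\cC_p$.
\item $\cC_1$ is the set of penalties that are concave on $(0,\infty)$ and on $(-\infty,0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Continuity away from $0$ follows from \eqref{eq:Kbound} and dominated convergence. Lower semi-continuity at $0$ holds because $\rho\ge0=\rho(0)$.

For the second statement, the map $\mu\mapsto\rho$ is continuous, and measures with finite support in $\R\setminus\{0\}$ are dense. The continuous function $K_p(1,\cdot)+K_p(-1,\cdot)$ is strictly positive on $Y$, so $\mu(Y)\le C(\rho(1)+\rho(-1))$. The measures with a given bound on their mass form a compact metrizable set. This gives both closedness and the subsequence.

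For the third statement, each $K_1(\cdot,y)$ is concave on both half-lines. Conversely, a penalty that is concave on $(0,\infty)$ is nondecreasing and concave on $[0,\infty)$. Interpolate it linearly at points $0<y_1<\dots<y_k$ and at $0$, and continue the interpolant as a constant beyond $y_k$. The result is a nonnegative combination of the functions $\min\{x,y_j\}$. The negative half-line is treated in the same way, and the second statement applies.
\end{proof}

\begin{example}[Members of the cones]\label{ex:cones}
\leavevmode
\begin{enumerate}
\item The penalties $\mathbf 1_{\{x\ne0\}}$, $\min\{|x|,1\}$, $\log(1+|x|)$ and $|x|^q$ with $0<q\le1$ lie in $\cC_1$.
\item The even penalty $G_{1/2}(x,1)+G_{1/2}(x,-1)$ lies in $\cC_{1/2}$. It equals $4-\sqrt2$ at $x=1$ and tends to $2$ at infinity, so it is not monotone in $|x|$.
\item The even penalty $\rho_\diamond(x)=2|x|^{1/2}+\int_{-1}^1G_{1/2}(x,y)\,dy$ lies in $\cC_{1/2}$. For $x>0$,
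\[
\rho_\diamond'(x)=\frac{2}{\sqrt x}-\sqrt{x+1}+\sqrt{|x-1|}\;>\;0 .
\]
Also $\rho_\diamond''(x)\to+\infty$ as $x\downarrow1$. Thus $\rho_\diamond$ is strictly increasing in $|x|$ and strictly convex on some interval $(1,1+\delta)$.
\end{enumerate}
\end{example}

\begin{remark}[No cone contains another]\label{rem:nested}
Let $q<p$. By \eqref{eq:Kbound}, $|x|^p$ lies in $\cC_p\setminus\cC_q$. On $[1/2,3/2]$ the functions $K_p(\cdot,y)$ are $p$-H\"older, uniformly in $y$. This is immediate for $|y|\ge1/4$, and it follows from $|\partial_xG_p(x,y)|\le C|y|$ for $|y|<1/4$. Hence $G_q(\cdot,1)$ lies in $\cC_q\setminus\cC_p$.
\end{remark}

\subsection{Fractionally Superharmonic Functions}\label{sec:frac}

For $0<\alpha<2$ define
\[
D_\alpha f(x)=\int_0^\infty\frac{f(x+u)+f(x-u)-2f(x)}{u^{1+\alpha}}\,du .
\]
This is a negative multiple of the fractional Laplacian $(-\Delta)^{\alpha/2}$. If $f$ is measurable, bounded below and $C^2$ near $x$, then $D_\alpha f(x)$ is defined in $(-\infty,+\infty]$. In the next lemma the integrals converge absolutely.

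\begin{lemma}[Powers and the logarithm]\label{lem:power}
Let $x\ne0$. If $g=|\cdot|^p$ with $0<p<1$, then $D_{1+p}\,g(x)=0$. If $g=\log|\cdot|$ and $0<\alpha\le1$, then $D_\alpha g(x)\ge0$.
\end{lemma}
\begin{proof}
By scaling and symmetry we may take $x=1$. In the first case, and in the second case with $\alpha=1$, the substitution $u=1/w$ turns the integral into
\[
\int_0^\infty\big[g(w+1)+g(w-1)-2g(w)\big]\,dw .
\]
Since $g$ is even, the integral over $[0,W]$ equals $\int_W^{W+1}g-\int_{W-1}^Wg$. This tends to $0$ as $W\to\infty$, because $g'$ does.

Now let $\alpha<1$. The function $\log|1-u^2|$ has the sign of $u-\sqrt2$. Therefore $u^{-1-\alpha}\log|1-u^2|\ge2^{(1-\alpha)/2}u^{-2}\log|1-u^2|$, and the right side has integral $0$.
\end{proof}

\begin{lemma}[Location of the minimum]\label{lem:locate}
Let $0<p<1$, let $S\subset\R$ be finite and nonempty, and let $F:\R\to\R$ be lower semi-continuous and bounded below. Suppose that at each $x\notin S$ one of the following holds:
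\begin{enumerate}
\item $F$ is $C^2$ near $x$ and $D_{1+p}F(x)\le0$;
\item $F+c\,|\cdot-\,x|^p$ is $C^2$ near $x$ for some $c>0$.
\end{enumerate}
Then $F\ge\min_SF$ on $\R$.
\end{lemma}
\begin{proof}
Fix $s\in S$ and $\varepsilon>0$. The function $F_\varepsilon=F+\varepsilon|\cdot-\,s|^p$ is lower semi-continuous and tends to infinity, so it has a global minimizer $x$. Suppose $x\notin S$.

In the first case, the integrand of $D_{1+p}F_\varepsilon(x)$ is nonnegative, and it is positive for large $u$. But $D_{1+p}F_\varepsilon(x)=D_{1+p}F(x)\le0$ by Lemma~\ref{lem:power}. In the second case, $F_\varepsilon(x+u)-F_\varepsilon(x)=-c|u|^p+O(|u|)$ is negative for small $u\ne0$. Both cases are impossible, so $F_\varepsilon\ge\min_SF_\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\begin{lemma}[Superharmonic penalties lie in $\cC_p$]\label{lem:represent}
Let $0<p<1$. If a penalty $f$ is $C^2$ on $\R\setminus\{0\}$ and satisfies $D_{1+p}f\le0$ there, then $f\in\cC_p$.
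\end{lemma}
\begin{proof}
Let $A\subset\R\setminus\{0\}$ be finite and put $S=A\cup\{0\}$. For $c\in\R^A$ let $g_c=\sum_{y\in A}c_yG_p(\cdot,y)$. This function is bounded and continuous, and $g_c(0)=0$. Outside $S$ it is smooth and $D_{1+p}\,g_c=0$.

If $g_c$ vanishes on $A$, then Lemma~\ref{lem:locate} applied to $\pm g_c$ gives $g_c\equiv0$. This forces $c=0$, since $g_c$ is not differentiable at $y$ when $c_y\ne0$. The linear map $c\mapsto g_c|_A$ is thus invertible, and we can choose $c$ with $g_c=f$ on $S$.

Lemma~\ref{lem:locate} now gives $f-g_c\ge0$ on $\R$. Near $y\in A$ we have $(f-g_c)(x)=c_y|x-y|^p+O(|x-y|)$, so $c_y\ge0$. Hence $f$ agrees with a member of $\cC_p$ on every finite set. By Lemma~\ref{lem:cone}, $\cC_p$ is closed, so $f\in\cC_p$.
\end{proof}

\subsection{Smoothed Penalties}\label{sec:smooth}

For a penalty $\rho$ let
\[
\rho_*(x)=\lim_{r\downarrow0}\ \essinf_{|z-x|<r}\rho(z).
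\]
This function does not change when $\rho$ is altered on a null set. The following lemma is proved in the appendix.

\begin{lemma}[Regularity]\label{lem:regular}
Let the penalty $\rho$ satisfy the minimum principle, and put $\kappa=\rho_*(0)$. Then:
\begin{enumerate}
\item $\rho(x)\le C(1+|x|)$ for all $x$;
\item $\rho=\rho_*\ge\kappa$ on $\R\setminus\{0\}$, and $\rho(b_k)\to\kappa$ for some sequence of nonzero $b_k\to0$;
\item $\rho(a+b)+\kappa\le\rho(a)+\rho(b)$ whenever $a$, $b$ and $a+b$ are nonzero.
\end{enumerate}
\end{lemma}

\begin{definition}[Smoothing]
Let the penalty $\rho$ satisfy the minimum principle. Its \textbf{smoothings} are
\[
\rho^{(n)}(x)=\int_\R\rho(e^\tau x)\,\varphi_n(\tau)\,d\tau,\qquad \varphi_n(\tau)=\frac{n}{\pi\cosh(n\tau)},\qquad n\ge2 .
\]
\end{definition}

Here $\varphi_n$ is a probability density. By Lemma~\ref{lem:regular} the integrals are finite, and $\rho^{(n)}(\pm1)$ is bounded in $n$. In the variable $\log|x|$, smoothing is convolution with the approximate identity $\varphi_n$. So a subsequence of $\rho^{(n)}$ converges to $\rho$ almost everywhere. Every derivative of $\varphi_n$ is bounded by a multiple of $\varphi_n$, and $|\varphi_n'|\le n\varphi_n$. Hence $f=\rho^{(n)}$ is a penalty that is smooth away from $0$, with
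\begin{equation}\label{eq:loglip}
|xf'(x)|\le nf(x)\qquad(x\ne0).
\end{equation}
The mean of an integrable random vector lies in the closed convex hull of its values. Applied to finite sets of arguments $x$, this shows that $\rho\in\cP$ implies $\rho^{(n)}\in\widehat\cP$.

The last lemma, also proved in the appendix, will dispose of the exponents $\alpha\le1$.

\begin{lemma}[Degenerate cases]\label{lem:degenerate}
Let $f$ be a smoothing of a penalty that satisfies the minimum principle. Then $f$ is constant on $\R\setminus\{0\}$ under either of the following conditions:
\begin{enumerate}
\item for some $\alpha\in(0,1]$, $D_\alpha f(a)\le0$ for all $a\ne0$;
\item $\liminf_{u\to\infty}\,[f(a+u)+f(a-u)]\le2f(a)$ for all $a\ne0$.
\end{enumerate}
\end{lemma}

\section{Sparse Representer Theorem}\label{sec:main}

Let $\cP$ be a nonempty family of penalties. A \textbf{learning problem over $\cP$} is given by integers $m,d\ge1$, a matrix $L\in\R^{m\times d}$, a loss $\ell:\R^m\to\R\cup\{+\infty\}$ and penalties $\rho_1,\dots,\rho_d\in\cP$. It asks to minimize
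\begin{equation}\label{eq:J}
J(x)=\ell(Lx)+\Omega(x),\qquad \Omega(x)=\sum_{i=1}^d\rho_i(x_i),\qquad x\in\R^d .
\end{equation}
A regularization weight can be absorbed into $\ell$. The usual case of a single penalty is $\cP=\{\rho\}$.

\begin{example}[Problems of the form \eqref{eq:J}]
\leavevmode
\begin{enumerate}
\item With $\ell(z)=\|z-y\|_2^2$ for some $y\in\R^m$, we call \eqref{eq:J} a \textbf{least squares problem}.
\item If $\ell$ is $0$ at $y$ and $+\infty$ elsewhere, we obtain interpolation with the smallest penalty.
\item If $L_{ji}$ is the value of the $i$th feature on the $j$th example and $\ell$ is a hinge or logistic loss, we obtain classification with a dictionary of features.
\end{enumerate}
\end{example}

\begin{definition}[Sparsely representable family]
A vector is \textbf{$m$-sparse} if it has at most $m$ nonzero entries. The family $\cP$ is \textbf{sparsely representable} if, for every learning problem over $\cP$ and every $x\in\R^d$, there is an $m$-sparse $z$ with $J(z)\le J(x)$.
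\end{definition}

For such a family, every problem that has a minimizer has an $m$-sparse one. We begin with sufficiency.

\begin{theorem}[Sparse Representer Theorem, sufficient condition]\label{thm:suff}
Every cone $\cC_p$, $0<p\le1$, satisfies the minimum principle. If a family $\cP$ of penalties satisfies the minimum principle, then it is sparsely representable, and every least squares problem over $\cP$ has an $m$-sparse minimizer.
\end{theorem}
\begin{proof}
A potential of $\cC_1$ is concave on each closed interval between consecutive nodes. Beyond the extreme nodes it does not decrease in the outward direction. So its minimum is attained at a node.

Let $p<1$ and let $F$ be a potential of the family $\{G_p(\cdot,y):y\ne0\}$. We have
\[
G_p\big(v(t-s),y\big)=|v|^p|t-s|^p+|y|^p-|v|^p\,|t-s-y/v|^p .
\]
Thus $F$ is nonnegative and has the form $c_0+\sum_kc_k|t-r_k|^p$ with distinct $r_k$, where $c_k<0$ whenever $r_k$ is not a node. Let $S$ be the set of nodes. A point outside $S$ meets the second condition of Lemma~\ref{lem:locate} if it is one of the $r_k$. Otherwise it meets the first condition, by Lemma~\ref{lem:power}. Hence $F\ge\min_SF$. Lemmas~\ref{lem:closure} and~\ref{lem:cone} extend this to $\cC_p$.

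Now let $\cP$ satisfy the minimum principle, and fix a problem and a vector $x$. Among the vectors $z$ with $Lz=Lx$ and $\Omega(z)\le\Omega(x)$, choose one with the fewest nonzero entries. Suppose that some $v\ne0$ with $Lv=0$ is supported within the support of $z$. Then $t\mapsto\Omega(z+tv)$ is a constant plus a potential whose nodes are $-z_i/v_i$ for $v_i\ne0$. At some node its value is at most $\Omega(z)$, and the support there is smaller. This is a contradiction. So the columns of $L$ used by $z$ are linearly independent. In particular $z$ is $m$-sparse, and $J(z)\le J(x)$.

It follows that $J$ need only be minimized over the finitely many coordinate subspaces on which $L$ is injective. A least squares objective is coercive and lower semi-continuous on each of them, so its minimum is attained.
\end{proof}

The proof may move to a distant node, past several sign changes, and this cannot be replaced by a local argument. For instance, take $\rho_\diamond$ from Example~\ref{ex:cones}, a point $a$ near which it is strictly convex, and the single constraint $x_1+x_2=2a$. Then $(a,a)$ is a strict local minimizer with two nonzero entries.

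For necessity we must produce the exponent $p$, which does not appear in the minimum principle. The next proposition obtains it as an eigenvalue of the dilation group.

\begin{proposition}[A common exponent]\label{prop:exponent}
Let $\cQ$ be a family of penalties that are $C^2$ on $\R\setminus\{0\}$, and suppose that $\cQ$ satisfies the minimum principle. Then one of the following holds:
\begin{enumerate}
\item $f''(a)\le0$ for all $f\in\cQ$ and $a\ne0$;
\item for some $\alpha\in(0,2)$, $D_\alpha f(a)\le0$ for all $f\in\cQ$ and $a\ne0$;
\item $\liminf_{u\to\infty}\,[f(a+u)+f(a-u)]\le2f(a)$ for all $f\in\cQ$ and $a\ne0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $w(u)=u^2/(1+u^2)$. For $f\in\cQ$, $a\ne0$ and $b>0$ define
\[
k_{f,a,b}(u)=\frac{f(a+bu)+f(a-bu)-2f(a)}{w(u)},\qquad 0<u<\infty .
\]
Set $k_{f,a,b}(0)=b^2f''(a)$ and $k_{f,a,b}(\infty)=\liminf_{u\to\infty}k_{f,a,b}(u)$, which may be $+\infty$. These functions are lower semi-continuous and bounded below on the compact space $[0,\infty]$. Let $\cM$ be the set of probability measures $\nu$ on $[0,\infty]$ such that
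\begin{equation}\label{eq:M}
\int k_{f,a,b}\,d\nu\le0\qquad\text{for all }f\in\cQ,\ a\ne0,\ b>0 .
\end{equation}
Each constraint defines a closed convex set, so $\cM$ is compact and convex.

\emph{Step 1: $\cM$ is nonempty.} By compactness it suffices to meet finitely many constraints, say those for $k_i=k_{f_i,a_i,b_i}$, $1\le i\le N$. Put $u_j=|a_j|/b_j$. For $c_1,\dots,c_N\ge0$ the function
\[
F(t)=\sum_{i=1}^Nc_i\big[f_i(a_i+b_it)+f_i(a_i-b_it)\big]
\]
is an even potential of $\widehat\cQ$ with nodes $\pm u_j$. By Lemma~\ref{lem:closure}, $F(u_j)\le F(0)$ for some $j$. This says that $\min_j\sum_ic_ik_i(u_j)\le0$. The minimax theorem for the finite matrix $(k_i(u_j))$ gives a probability vector $(\nu_j)$ with $\sum_j\nu_jk_i(u_j)\le0$ for all $i$. The measure $\sum_j\nu_j\delta_{u_j}$ meets the $N$ constraints.

\emph{Step 2: dilations act on $\cM$.} For $\lambda>0$, the ratio $r_\lambda(u)=w(\lambda u)/w(u)$ extends to a positive continuous function on $[0,\infty]$, with $r_\lambda(0)=\lambda^2$ and $r_\lambda(\infty)=1$. Define the measure $R_\lambda\nu$ by
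\[
\int h\,d(R_\lambda\nu)=\int h(\lambda u)\,r_\lambda(u)\,\nu(du).
\]
Then $R_\lambda R_{\lambda'}=R_{\lambda\lambda'}$, and $R_\lambda\nu$ is continuous in $\nu$ and in $\lambda$. On all of $[0,\infty]$ we have
\[
k_{f,a,b}(\lambda u)\,r_\lambda(u)=k_{f,a,\lambda b}(u).
\]
Hence the normalized maps $\bar R_\lambda\nu=R_\lambda\nu/\int r_\lambda\,d\nu$ form a group of continuous maps of $\cM$ into itself.

\emph{Step 3: an eigenmeasure.} Let $\lambda_n=\exp(2^{-n})$. By the Schauder--Tychonoff theorem, the fixed points of $\bar R_{\lambda_n}$ in $\cM$ form a nonempty compact set. These sets decrease with $n$, because $\lambda_n=\lambda_{n+1}^2$. So they have a common point $\nu$. It is fixed by $\bar R_\lambda$ whenever $\log\lambda$ is a dyadic rational, and hence for all $\lambda$ by continuity. Thus $R_\lambda\nu=\chi(\lambda)\nu$ with $\chi$ positive, continuous and multiplicative. That is, for some real $\alpha$,
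\[
R_\lambda\nu=\lambda^\alpha\nu\qquad\text{for all }\lambda>0 .
\]

\emph{Step 4: the form of $\nu$.} An atom at $0$ forces $\alpha=2$, and an atom at $\infty$ forces $\alpha=0$. On $(0,\infty)$, the measure $\Lambda(du)=\nu(du)/w(u)$ satisfies $\int h(\lambda u)\,\Lambda(du)=\lambda^\alpha\int h\,d\Lambda$ for $h\ge0$. Therefore
\[
\Lambda\big((s,\infty)\big)=s^{-\alpha}\Lambda\big((1,\infty)\big)<\infty\qquad(s>0).
\]
If $\Lambda\ne0$, then $\alpha>0$ because these tails tend to $0$. In that case $\Lambda(du)=c\,u^{-1-\alpha}du$ with $c>0$, and $\int w\,d\Lambda\le1$ forces $\alpha<2$. So $\nu$ is either $\delta_0$, or $c\,w(u)u^{-1-\alpha}du$ with $0<\alpha<2$, or $\delta_\infty$. Taking $b=1$ in \eqref{eq:M} gives the three alternatives, in this order.
\end{proof}

\begin{theorem}[Sparse Representer Theorem, necessary and sufficient conditions]\label{thm:main}
For a nonempty family $\cP$ of penalties, the following are equivalent.
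\begin{enumerate}
\item[(a)] $\cP$ is sparsely representable.
\item[(b)] Every least squares problem over $\cP$ has an $m$-sparse minimizer.
\item[(c)] For some function $N$ with $\liminf_{m\to\infty}N(m)/m\le1$, every least squares problem over $\cP$ has an $N(m)$-sparse minimizer.
\item[(d)] $\cP$ satisfies the minimum principle.
\item[(e)] $\cP\subseteq\cC_p$ for some $p\in(0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:suff}, (e) implies (d), and (d) implies (a) and (b). Clearly (b) implies (c).

\emph{(c) implies (b).} Suppose that a least squares problem with $m_0$ rows has no $m_0$-sparse minimizer. For $m\ge m_0$, place $\lfloor m/m_0\rfloor$ copies of it on disjoint sets of rows and columns, and add zero rows to reach $m$ rows. Any minimizer of this problem minimizes every copy. So (c) gives $N(m)\ge(m_0+1)\lfloor m/m_0\rfloor$, and then $\liminf N(m)/m\ge1+1/m_0$, a contradiction.

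\emph{Each of (a) and (b) implies (d).} Let $F(t)=\sum_{i=1}^d\rho_i(v_i(t-s_i))$ and fix $t$. The case $d=1$ is trivial, so let $d\ge2$. Put $x_i=v_i(t-s_i)$, and choose $L\in\R^{(d-1)\times d}$ with kernel $\R v$. For $\gamma>0$ consider the least squares problem
\[
J_\gamma(z)=\|\gamma Lz-\gamma Lx\|_2^2+\Omega(z).
\]
Under (a) or (b) there is a $(d-1)$-sparse $z^\gamma$ with $J_\gamma(z^\gamma)\le J_\gamma(x)=F(t)$. As $\Omega\ge0$, we get $Lz^\gamma\to Lx$ when $\gamma\to\infty$. Along a sequence $\gamma\to\infty$ the same coordinate $j$ of $z^\gamma$ vanishes. Since $v_j\ne0$, $L$ is injective on the hyperplane $\{z_j=0\}$. This hyperplane contains $z^\infty=x+(s_j-t)v$, and $Lz^\infty=Lx$. Hence $z^\gamma\to z^\infty$ along the sequence. Lower semi-continuity gives $F(s_j)=\Omega(z^\infty)\le F(t)$.

\emph{(d) implies (e).} Let $\cQ$ be the family of all smoothings of members of $\cP$. It lies in $\widehat\cP$, so it satisfies the minimum principle by Lemma~\ref{lem:closure}. Apply Proposition~\ref{prop:exponent}. In the first alternative, $\cQ\subseteq\cC_1$ by Lemma~\ref{lem:cone}. In the second alternative with $\alpha>1$, $\cQ\subseteq\cC_{\alpha-1}$ by Lemma~\ref{lem:represent}. In the remaining cases every member of $\cQ$ is constant away from $0$ by Lemma~\ref{lem:degenerate}, so $\cQ\subseteq\cC_1$. Thus $\cQ\subseteq\cC_p$ for a single $p\in(0,1]$.

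Let $\rho\in\cP$. Its smoothings are bounded at $\pm1$, and a subsequence converges to $\rho$ almost everywhere. By Lemma~\ref{lem:cone}, a further subsequence converges everywhere to some $\tilde\rho\in\cC_p$. Then $\rho=\tilde\rho$ almost everywhere, and $\tilde\rho$ is continuous away from $0$. Lemma~\ref{lem:regular} gives $\rho=\rho_*=\tilde\rho_*=\tilde\rho$ on $\R\setminus\{0\}$. Both functions vanish at $0$, so $\rho\in\cC_p$.
\end{proof}

\begin{remark}[Relation to Previous Works]
The known sufficient condition for separable regularizers, concavity, is the case $p=1$ of (e). By Theorem~\ref{thm:main} and Remark~\ref{rem:nested}, the maximal sparsely representable families are exactly the cones $\cC_p$, $0<p\le1$. So the concave penalties cannot be enlarged as a family, yet they form only one of a continuum of maximal families. The minimum principle plays the part that monotonicity in orthogonal directions plays for \citet{AMP09} and \citet{DS12}. The cones $\cC_p$ take the place of the nondecreasing functions of the norm.
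\end{remark}

\begin{remark}[The Assumptions]
Without separability no description of this kind can be expected. Let $\Omega(x)$ be the number of nonzero entries of $x$ plus an arbitrary function with values in $[0,1]$. If $x$ is not $m$-sparse, then any $m$-sparse $z$ with $Lz=Lx$ has $\Omega(z)\le\Omega(x)$.

Lower semi-continuity cannot be dropped either. Let $\rho$ be an extension of the $2$-adic absolute value from $\mathbb Q$ to $\R$. If $s_j$ is the node nearest to $t$ in this absolute value, the ultrametric inequality gives $\rho(s_j-s_i)\le\rho(t-s_i)$ for all $i$. As $\rho$ is multiplicative, it satisfies the minimum principle, and hence (a). But $\rho(1+3^{-n})\le1/2<\rho(1)$, so $\rho$ lies in no $\cC_p$.
\end{remark}

\section{Application Examples}\label{sec:apps}

\subsection{Feature Selection}

Many penalties used for feature selection have a finite slope at zero. For these the classical condition is exact.

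\begin{corollary}\label{cor:slope}
Let $\rho$ be a penalty such that
\[
\liminf_{x\to0}\frac{\rho(x)}{|x|}<\infty\qquad\text{or}\qquad\limsup_{|x|\to\infty}\frac{\rho(x)}{|x|}>0 .
\]
Then $\rho$ is sparsely representable if and only if it is concave on both half-lines.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:cone}, it suffices to show that a nonzero $\rho\in\cC_p$ with $p<1$ satisfies neither condition. By \eqref{eq:Kbound}, $\rho(x)=O(|x|^p)$ at infinity. For each $y\in Y$ we have $\liminf_{x\to0}K_p(x,y)/|x|^p\ge1$. Fatou's lemma gives $\liminf_{x\to0}\rho(x)/|x|^p\ge\mu(Y)>0$.
\end{proof}

In particular, the only convex sparsely representable penalties are $a\max\{x,0\}+b\max\{-x,0\}$ with $a,b\ge0$. The corollary also shows that the property is not preserved under addition. Both $\rho_\diamond$ and $\lambda|x|$ are sparsely representable, but for every $\lambda>0$ their sum grows linearly and is not concave on $(0,\infty)$. Adding an arbitrarily small $\ell_1$ term to $\rho_\diamond$ therefore destroys the guarantee. By the proof that (c) implies (b), there is then a $c>0$ such that, for all large $m$, some least squares problem has no minimizer with fewer than $(1+c)m$ features.

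\subsection{Two Layer Networks}

Let $\{\phi_\theta:\theta\in\Theta\}$ be any set of real valued hidden units, and let $\mathcal Z$ be a Hilbert space of outputs. Consider networks $h=\sum_{i=1}^dc_i\phi_{\theta_i}$ of any finite width, with $c_i\in\mathcal Z$. Suppose that the loss depends on $h$ through $m$ real linear functionals. For $n$ examples with outputs in $\R^k$ we have $m=nk$. Take the regularizer $\sum_i\rho(\|c_i\|_{\mathcal Z})$, where $\rho\in\cC_p$ is even. Concave penalties on the output weights are studied by \citet{PP22}.

Write $c_i=x_ie_i$ with $\|e_i\|_{\mathcal Z}=1$, and keep $e_i$ and $\theta_i$ fixed. As a function of $x$, the objective has the form \eqref{eq:J}. By the proof of Theorem~\ref{thm:suff}, every network can be reduced to at most $m$ of its own units, with the same measurements and no larger regularizer. The reduction is explicit. While more than $m$ units are active, find a linear dependence among the measurement vectors of $m+1$ of them. Then evaluate the regularizer at the at most $m+1$ nodes of the resulting line, and move to the best one.

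\subsection{Low Rank Matrix Learning}

For trace minimization over positive semidefinite matrices with $m$ linear constraints, there is a solution whose rank $r$ satisfies $r(r+1)/2\le m$ \citep{Bar95,Pat98}. We show that this bound holds for the spectral regularizers built from any cone $\cC_p$. Two published results are needed.
\begin{enumerate}
\item \citep{PS31} For $0<p<1$, the function
\[
\Phi(z)=\int_{-1}^1|w-z|^p(1-w^2)^{-(1+p)/2}\,dw
\]
is constant on $[-1,1]$.
\item \citep{Hei25} For real symmetric matrices $M,V$ of the same size there is a positive measure $\eta$ on $\R^2$, their tracial joint spectral measure, such that for all $s,t\in\R$ and $q>0$,
\[
\tr|sM+tV|^q=q(q+1)\int|sa+tb|^q\,\eta(da,db).
\]
\end{enumerate}

\begin{proposition}[Rank bound]
Let $\rho\in\cC_p$ be even, and let $\Omega(X)=\sum_i\rho(\sigma_i(X))$, where $\sigma_i(X)$ are the singular values of $X\in\R^{n_1\times n_2}$. Let $L:\R^{n_1\times n_2}\to\R^m$ be linear. If $\ell(LX)+\Omega(X)$ attains a finite minimum, then it has a minimizer whose rank $r$ satisfies $r(r+1)/2\le m$.
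\end{proposition}
\begin{proof}
We first construct a random variable $T$ with $\E|T|^p<\infty$, whose support contains $\pm1$, such that
\begin{equation}\label{eq:T}
\E|a+bT|^p\ge|a|^p\quad\text{for all }a,b\in\R,\qquad\text{with equality if }|b|\le|a| .
\end{equation}
For $p=1$ take a uniform random sign. For $p<1$ let $1/T$ have density $|w|^p(1-w^2)^{-(1+p)/2}/\Phi(0)$ on $(-1,1)$. Then $\E|a+bT|^p=|a|^p\,\Phi(-b/a)/\Phi(0)$ for $a\ne0$. This gives \eqref{eq:T}, since $\Phi$ is constant on $[-1,1]$ and increases with $|z|$ outside it.

Integrating \eqref{eq:T} against $\eta$ gives $\E\tr|M+TV|^p\ge\tr|M|^p$ for all symmetric $M,V$. Equality holds if $M\pm V\succeq0$. Indeed, in that case $\tr|M+V|+\tr|M-V|=2\tr|M|$, so the formula with $q=1$ shows that $|b|\le|a|$ holds $\eta$-almost everywhere.

Let $X=U\Sigma W^\top$ be a minimizer of least rank $r$, where $\Sigma\succ0$ is $r\times r$ and $U,W$ have orthonormal columns. Suppose $r(r+1)/2>m$. Then $L(UVW^\top)=0$ for some symmetric $V\ne0$. Scale $V$ so that $\Sigma\pm V\succeq0$ and one of these two matrices is singular. Use the equality for $M=\Sigma$ and the inequality for $M=\Sigma-yI$. This gives
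\[
\E\tr K_p(\Sigma+TV,y)\le\tr K_p(\Sigma,y)
\]
for real $y\ne0$, and then for all $y\in Y$ by Fatou's lemma. Hence $\E\tr\rho(\Sigma+TV)\le\tr\rho(\Sigma)$.

Put $X_t=U(\Sigma+tV)W^\top$. Since $\rho$ is even, we have shown $\E\,\Omega(X_T)\le\Omega(X)$. Since $LX_t=LX$, we also have $\Omega(X_t)\ge\Omega(X)$ for all $t$. So $\Omega(X_T)=\Omega(X)$ almost surely. By lower semi-continuity, $X_1$ and $X_{-1}$ are minimizers. One of them has rank below $r$, a contradiction.
\end{proof}

\section{Conclusion}

We characterized the finite, lower semi-continuous separable regularizers that admit a sparse representer theorem. The property is equivalent to a minimum principle along lines. Dilation invariance turns this principle into superharmonicity, away from zero, for a single stable generator of order $1+p$. Concavity is the case of order two, and every order between one and two gives a different maximal class. These classes yield the usual width bound for two layer networks and the usual rank bound for matrix problems. For the rank bound we proved sufficiency only, and we do not know whether other spectral penalties also satisfy it.

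\appendix
\section{Appendix}

\subsection{Regularity of Penalties}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
The potential $\rho(a+t)+\rho(b-t)$ equals $\rho(a+b)$ at both of its nodes. Taking $t=0$ shows that $\rho$ is subadditive. The closed sets $\{x:\rho(x)\le n,\ \rho(-x)\le n\}$ cover $\R$, so by Baire's theorem one of them contains an open interval $I$. Then $\rho\le2n$ on the neighborhood $I-I$ of $0$, and subadditivity gives the first statement.

The value $\rho_*(x)$ is the supremum of $\essinf_I\rho$ over the open intervals $I\ni x$ with rational endpoints. So $\rho_*$ is finite, nonnegative and lower semi-continuous, and $\rho\ge\rho_*$ outside a null set $Z$. Also $\rho\le\rho_*$ everywhere, since $\rho$ is lower semi-continuous. We claim that for nonzero numbers $a_1,\dots,a_d$ and $s_1,\dots,s_d$,
\begin{equation}\label{eq:spread}
\sum_{i=1}^d\rho(a_i)\ \ge\ \min_j\sum_{i=1}^d\rho_*\big(a_i(1-s_j/s_i)\big).
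\end{equation}

Fix $N\ge2$. Choose nonzero numbers $s_{ik}$ near $s_i$, for $1\le k\le N$, such that $a_i(1-s_{jl}/s_{ik})\notin Z$ whenever $(i,k)\ne(j,l)$. Almost every choice has this property. Apply the minimum principle at $t=0$ to the potential $\sum_{i,k}\rho(a_i(1-t/s_{ik}))$. This gives
\[
N\sum_i\rho(a_i)\ \ge\ \min_{j,l}\sum_{(i,k)\ne(j,l)}\rho_*\big(a_i(1-s_{jl}/s_{ik})\big).
\]
Let $s_{ik}\to s_i$. Since $\rho_*$ is nonnegative and lower semi-continuous, the lower limit of the right side is at least $N-1$ times the right side of \eqref{eq:spread}. Dividing by $N$ and letting $N\to\infty$ proves the claim.

For $d=1$, \eqref{eq:spread} says that $\rho\ge\kappa$ away from $0$. The definition of $\kappa$ then provides nonzero $b_k\to0$ with $\rho(b_k)\to\kappa$. For $d=2$, with $(a_1,s_1)=(a,-a)$ and $(a_2,s_2)=(b,b)$, it says that
\begin{equation}\label{eq:sub}
\rho(a)+\rho(b)\ge\rho_*(a+b)+\kappa\qquad(a,b\ne0).
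\end{equation}
Taking $b=b_k$ and using lower semi-continuity of $\rho_*$ gives $\rho(a)\ge\rho_*(a)$ for $a\ne0$. This completes the second statement, and the third follows from \eqref{eq:sub}.
\end{proof}

\subsection{Degenerate Cases}

\begin{proof}[Proof of Lemma~\ref{lem:degenerate}]
By Lemma~\ref{lem:closure}, the penalty $f$ satisfies the minimum principle, so Lemma~\ref{lem:regular} applies to it. Put $g=f-f_*(0)$ on $\R\setminus\{0\}$ and $g(0)=0$. Then $g\ge0$, and $g(b_k)\to0$ for some nonzero $b_k\to0$. Also $g(a+b)\le g(a)+g(b)$ when $a$, $b$ and $a+b$ are nonzero. We must show that $g\equiv0$.

\emph{First condition.} Here $D_\alpha g=D_\alpha f\le0$ away from $0$. Suppose $g\not\equiv0$. Then $g>0$ away from $0$, because $D_\alpha g$ would be positive at any nonzero root of $g$. Let
\[
B(x)=\max\{-\log|x|,0\}=-\log|x|+\max\{\log|x|,0\}.
\]
By Lemma~\ref{lem:power}, for $0<|x|\le1/2$,
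\[
D_\alpha B(x)\le\int_{|y|>1}\frac{\log|y|}{|y-x|^{1+\alpha}}\,dy\le C .
\]
For $\delta>0$, the function $\psi=g+\delta B$ tends to $+\infty$ at $0$. It therefore attains its minimum $m_\delta\ge0$ over $0<|x|\le1$ at some point $x_\delta$. Evaluation at the points $b_k$ shows that $m_\delta\to0$ as $\delta\to0$. Then $g(x_\delta)\to0$, and so $x_\delta\to0$. Since $\psi\ge m_\delta$ on $0<|y|\le1$, we obtain for small $\delta$
\[
C\delta\ \ge\ D_\alpha\psi(x_\delta)=\int_\R\frac{\psi(y)-m_\delta}{|y-x_\delta|^{1+\alpha}}\,dy
\ \ge\ \int_{|y|>1}\frac{g(y)}{(2|y|)^{1+\alpha}}\,dy-m_\delta\int_{|y|>1}\frac{dy}{(|y|/2)^{1+\alpha}} .
\]
The first integral on the right is positive and does not depend on $\delta$. Letting $\delta\to0$ gives a contradiction.

\emph{Second condition.} Fix $a,c\ne0$, and let $u_j\to\infty$ realize the lower limit at $a$. The sequence $f(a-u_j)$ is bounded, and $(c-a-u_j)/(a-u_j)\to1$. By \eqref{eq:loglip}, $f(c-a-u_j)\le f(a-u_j)+o(1)$. Hence
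\[
g(c)\le g(a+u_j)+g(c-a-u_j)\le g(a+u_j)+g(a-u_j)+o(1)\le2g(a)+o(1).
\]
So $g(c)\le2g(a)$. Taking $a=b_k$ and $k\to\infty$ gives $g(c)=0$.
\end{proof}

\end{document}
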